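# Rerooting Across the Sherali-Adams Hierarchy: Prescribing All Roots at Many Levels at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphical model on $n$ variables has $n+1$ equivalent rootings, whose Sherali-Adams relaxations may give different bounds. Rowland and Weller showed that these bounds interlace from one level to the next, and that for binary models level 3 is the only level above 1 at which they always agree. We prove a converse to interlacing. If $n\ge 6R^3$, every nonnegative interlacing array of integrality gaps, indexed by all roots and all levels $7,\dots,R$, is attained exactly by one model of order at most 7. The same model can realize any monotone choice of gaps for the relaxations that combine several roots from a set $D$, provided $n\ge 6\cdot2^{|D|}R^3$. We also treat labels in a finite group. With three or more labels, no level above 1 is universally rooted.

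## 1 Introduction

A standard approach to finding a most probable configuration of a graphical model is to optimize over locally consistent marginals. Enforcing consistency on clusters of $r$ variables gives the Sherali-Adams relaxation $\mathbb L_r$ [9, 12]. Its accuracy depends on how the model is presented. We may *uproot* the model by adding a variable that makes it symmetric, then *reroot* it by clamping any variable. This preserves the optimum but may change the relaxed value.

Weller [13] introduced these operations for binary pairwise models and showed that $\mathbb L_3$ is unaffected by them. Rowland and Weller [8] extended them to higher orders. They placed each rooting of $\mathbb L_r$ between levels $r$ and $r+1$ of the uprooted model (via their Theorem 17). They also proved that $\mathbb L_3$ is the only *universally rooted* level with $r>1$ (Theorems 20 and 21). Their counterexamples treat one level at a time, using $r+1$ variables and potentials of order $r$ or $r-1$.

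We ask how the rootings of a single model can behave jointly as the level grows. For example, one might hope that a good root at one level remains good at the next, or that the gain from combining two roots is controlled by their separate gains. Our contributions are as follows.

- We characterize the possible gaps of all roots at all levels $7,\dots,R$ simultaneously, when $n\ge6R^3$. Nonnegativity and the containments between the polytopes are the only constraints (Theorem 7). Potentials of order 7 suffice, however large $R$ is.
- The characterization includes the uprooted relaxation and all combinations of roots from a set $D$, when $n\ge6\cdot2^{|D|}R^3$. At fixed order, exponential dependence on $|D|$ is necessary.
- For labels in any finite group of size at least 3, we determine the possible gaps at each single level $r\ge2$, for every $n$ (Theorem 9). It follows that the universal rootedness of $\mathbb L_3$ is special to binary variables.

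The main tool, described in §4, is a system of parity constraints which survives level $r$ but is refuted at that level when rooted at any of its own variables. Longer proofs are in the Appendix.

## 2 Graphical models, uprooting and rerooting

Labels lie in a finite group $\Gamma$ with identity $e$ and $|\Gamma|\ge2$. The binary setting of [8, 13] is $\Gamma=\{\pm1\}$. Let $V=\{1,\dots,n\}$ and $W=V\cup\{0\}$. A model $M$ is given by a score $f:\Gamma^V\to\mathbb R$, to be maximized. A function is *invariant* if it is unchanged when all its arguments are multiplied on the left by the same group element.

**Definition 1.** The *uprooted* model has the invariant score $f^+(x)=f\big((x_0^{-1}x_k)_{k\in V}\big)$ on $\Gamma^W$. The *rerooting* $M_i$, for $i\in W$, is obtained from it by clamping $x_i=e$. We say that $M$ has *order at most $\kappa$* if $f^+$ is a sum of invariant potentials on at most $\kappa$ variables each.

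Thus $M_0=M$, and every $M_i$ has optimum $\max f^+$. If $M$ has order at most $\kappa$, then $\mathbb L_r$ applies to all its rerootings for every $r\ge\kappa$. Every invariant function on $\Gamma^W$ is an uprooted score, so we construct $f^+$ directly.

## 3 Sherali-Adams relaxations with several roots

**Definition 2.** For $S\subseteq W$, an *$(r,S)$-cluster* is a set $U\subseteq W$ such that either $|U|\le r$, or $|U|=r+1$ and $U\cap S\ne\emptyset$. The polytope $P(r,S)$ consists of all families $\mu=(\mu_U)$ of distributions on these clusters that are consistent under marginalization.

If $F$ is a sum of functions on clusters, $\mu(F)$ denotes the sum of their expectations. This does not depend on the decomposition of $F$, as one sees by expanding in a product basis that contains the constant function. The same holds for consistent families of signed measures. For a model of order at most $r$, put
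$$\operatorname{gap}(r,S)=\max_{\mu\in P(r,S)}\mu(f^+)-\max_x f^+(x).$$

The number $\operatorname{gap}(r,\{i\})$ is the integrality gap of $\mathbb L_r$ on $M_i$. Indeed, taking the laws of the variables $x_i^{-1}x_k$ maps $P(r,\{i\})$ to $\mathbb L_r$ on $W\setminus\{i\}$, and setting $x_i=e$ maps back. Both maps preserve the score. This is the correspondence behind [8, Theorem 17].

The choice $S=\emptyset$ gives $\mathbb L_r$ on the uprooted model. A larger set $S$ imposes the constraints of all its roots on shared marginals.

Adding clusters tightens a relaxation. Hence every array $\gamma(r,S)=\operatorname{gap}(r,S)$ satisfies
$$0\le\gamma(r',S')\le\gamma(r,S)\quad\text{whenever } r'>r,\ \text{ or } r'=r\text{ and }S'\supseteq S. \tag{1}$$

We impose hard constraints with finite potentials by a standard exact penalty argument.

**Lemma 3.** Let $\Phi$ and $H$ be linear functions on a polytope $P$, with $\min_P H=0$. For all sufficiently large $C$, the maximum of $\Phi-CH$ over $P$ equals the maximum of $\Phi$ over the face $H=0$.

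*Proof.* There are finitely many vertices, and $\Phi-CH\to-\infty$ at each vertex where $H>0$. ∎

We apply the lemma to the polytopes $P(r,S)$ and to the simplex of distributions on $\Gamma^W$.

## 4 Parity modules

In this section variables take values $\pm1$. We write $\chi_Y=\prod_{u\in Y}x_u$, and $\delta(X)$ for the set of edges leaving a vertex set $X$.

We use Tseitin's parity systems [11]. Their connection with cuts and graph searching is well known [1, 4], as is their use against convex hierarchies [5, 10]. The idea of hiding the violated equation in the largest component, used in Lemma 4, comes from Cai, Fürer and Immerman [3]. Here we need two further properties: an exact threshold at every root, and tolerance of one corrupted variable with no loss in the level.

Fix $r\ge7$. Let $d=2$ if $r$ is odd and $d=3$ if $r$ is even. Define positive integers $s,c,N$ by
$$2s+d=r+1,\qquad c=s-d+1,\qquad N=4sc+1.$$
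Note that $r\ge2d+2$. The multigraph $T_r$ has vertex set $\mathbb Z_N$, whose elements we call *gates*. Each gate $v$ has $d-1$ edges to $v+1$ and one further edge to $v+c$. Since $\gcd(c,N)=1$, the graph is an edge-disjoint union of $d$ Hamiltonian cycles. We place a variable on each edge.

**Lemma 4 (Local satisfiability).** There is a consistent family of distributions on the sets of at most $r$ edges of $T_r$ under which, almost surely, $\chi_{\delta(1)}=-1$ and $\chi_{\delta(v)}=1$ for every gate $v\ne1$.

Now subdivide an edge $u_0$ from gate 0 to gate 1. Call the half at gate 0 $a$, the half at gate 1 $b$, and the new graph $T_r'$. A *module of level $r$* is the set $K$ of edge variables of $T'_r$, together with two further variables $a',b'$. Since $N\le(2s-1)^2\le(r-2)^2$, we have $|K|=dN+3\le3r^2$.

We call $a,a'$ the *left flags* and $b,b'$ the *right flags*. The module is *active* when
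$$I=\mathbb 1[x_a=x_{a'}\ne x_b=x_{b'}]$$
equals 1.

**Definition 5.** An assignment to a set $U\subseteq K$ is *calm* if one of the two values occurs at most once. It is a *witness* if

1. it gives the same value to some left flag and some right flag, or
2. for some gate $v$ of $T_r'$, we have $\delta(v)\subseteq U$ and $\chi_{\delta(v)}=-1$.

Both notions are invariant, because gates have even degree. The four flags form a witness exactly when $I=0$. We will require every witness to be calm. An active module must then satisfy its parity constraints, while an inactive module must be constant apart from at most one variable.

**Lemma 6 (An active module is unbiased).** Let $\nu$ be a consistent family of distributions on the subsets of size at most $r$ of a module $K$ of level $r$. Suppose that every non-calm witness on at most 7 variables has probability zero. Then $\nu(x_uI)=0$ for every $u\in K$.

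## 5 Which gaps can occur

### 5.1 Many levels and combinations of roots

**Theorem 7.** Let $\Gamma$ be a finite group with $|\Gamma|\ge2$. Let $7\le\kappa\le R$ and $D\subseteq W$, and suppose $n\ge6\cdot2^{|D|}R^3$. Let $\mathcal S$ consist of all subsets of $D$ and all singletons of $W$. For a real array $\gamma(r,S)$ indexed by $\kappa\le r\le R$ and $S\in\mathcal S$, the following are equivalent.

1. Some model on $n$ variables, of order at most $\kappa$, has $\operatorname{gap}(r,S)=\gamma(r,S)$ for all these $r$ and $S$.
2. The array satisfies (1).

In that case the model can be chosen to have order at most 7.

The construction has several modules at each level, of which at most one is active. A module earns a reward when it is active. At the module's own level, Lemma 6 forces each root to be uncorrelated with it. We charge a price for this which depends on both the root and the module, and these prices set the gaps.

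**Corollary 8.** Let $R\ge7$ and $n\ge6\cdot2^{|D|}R^3$.

1. Choose any ranking of the $n+1$ roots, with ties allowed, for each level $7,\dots,R$. One model of order at most 7 realizes all these rankings by its gaps.
2. Choose a level $7\le r\le R$ and an upward closed family $\mathcal F$ of subsets of $D$. There is a model of order at most 7 for which, among the sets $S\subseteq D$, the relaxation $P(r,S)$ is tight exactly when $S\in\mathcal F$.

*Proof.* For part 1, apply Theorem 7 with $D=\emptyset$. Take $\gamma(r,\emptyset)=R-r+1$, and choose the values $\gamma(r,\{i\})\in(R-r,R-r+1)$ in the required order. For part 2, apply it to the single level $r$. Take $\gamma(r,S)=1$ for subsets of $D$ outside $\mathcal F$, and $0$ otherwise. ∎

The exponential dependence on $|D|$ cannot be avoided. Binary models of order at most $\kappa$ form a vector space of dimension at most $(n+2)^\kappa$, on which the gaps are piecewise linear. The arrays satisfying (1) form a cone of dimension at least $2^{|D|}$. So the conclusion of Theorem 7 forces $2^{|D|}\le(n+2)^\kappa$.

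### 5.2 Universal rootedness requires two labels

With three or more labels, we can describe each single level completely, including the low levels.

**Theorem 9.** Let $|\Gamma|\ge3$, $r\ge2$ and $n\ge r+1$. For every $\gamma\in\mathbb R_{\ge0}^W$ there is a model of order at most $\min(r,3)$ with $\operatorname{gap}(r,\{i\})=\gamma_i$ for all $i\in W$.

The bound on $n$ is sharp, since all these gaps vanish when $n\le r$.

Following [8], call $\mathbb L_r$ *universally rooted* if, whenever it applies to all rerootings of a model, their polytopes are related by affine score-preserving bijections. This forces their gaps to be equal. For binary labels and $r\ge2$, the property holds exactly when $r=3$ [8, Theorems 20 and 21]. Combining this with Theorem 9 gives the full classification.

**Corollary 10.** For a finite group with $|\Gamma|\ge2$ and a level $r\ge2$, the relaxation $\mathbb L_r$ is universally rooted if and only if $|\Gamma|=2$ and $r=3$.

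## 6 Conclusion

From level 7 up to level $(n/6)^{1/3}$, interlacing is the only relation among the nonnegative gaps of the rootings of a model. In particular, the ranking of the roots at one of these levels places no restriction on their ranking at another. We have not determined the joint behaviour when levels below 7 or above this range are included, or when the model is required to be pairwise.

# APPENDIX

## 7 Proofs

Lemmas 4 and 6 are proved in §7.1, Theorem 7 in §7.2, and Theorem 9 in §7.3.

### 7.1 Proofs for §4: Parity modules

**Proof of Lemma 4.**

*Balanced cuts are large.* We claim that $|\delta(X)|\ge2s$ whenever $N/4<|X|<N/2$. Suppose not. Then $X$ and its complement each consist of fewer than $s$ arcs of the cycle $\mathbb Z_N$. Both sets have more than $sc$ elements, so there are intervals $J\subseteq X$ and $J'\subseteq\mathbb Z_N\setminus X$ of $c$ gates each.

From each gate of $J$, follow the edges of step $c$ forwards until $J'$ is reached. Do the same from $J'$ to $J$. These $2c$ paths are edge-disjoint, and each meets $\delta(X)$. The other $d-1$ Hamiltonian cycles contribute at least two edges each. Hence $|\delta(X)|\ge2c+2(d-1)=2s$, a contradiction.

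*A large component survives.* Let $U$ be a set of at most $r$ edges. We claim that $T_r-U$ has a component $\beta(U)$ with more than $N/2$ gates. Otherwise all components have fewer than $N/2$ gates, as $N$ is odd. While there are at least four parts, merge the two smallest. This ends with exactly three parts, each smaller than $N/2$.

The two largest parts exceed $N/4$, so each has at least $2s$ boundary edges. The third has at least $2d$, two from each Hamiltonian cycle. Every boundary edge lies in $U$ and is counted twice. Thus $|U|\ge2s+d=r+1$, a contradiction.

*The distributions.* For a gate $v$, reverse the sign of the equation at $v$ in the statement. The right-hand sides now have product 1 and the graph is connected, so this system is solvable. Let $\pi_v$ be the uniform distribution on its solutions. Define $\nu_U$ as the marginal of $\pi_v$ on $U$, for any $v\in\beta(U)$.

This does not depend on $v$: negating the edges of a path from $v$ to $v'$ in $T_r-U$ carries $\pi_v$ to $\pi_{v'}$ and fixes $x_U$. The family is consistent because $U\subseteq U'$ implies $\beta(U')\subseteq\beta(U)$. Finally, if $\delta(w)\subseteq U$ then $w\notin\beta(U)$, so the original equation at $w$ holds under $\nu_U$. ∎

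**Proof of Lemma 6.** The plan is to subtract a signed measure that accounts exactly for all witnesses, then sweep a cut once around the graph.

*Step 1: every non-calm witness on at most $r$ variables has probability zero.* It suffices to find a non-calm witness on at most 7 variables inside it. For type 1, take the two equal flags and two variables of the opposite value. For type 2, the assignment on $\delta(v)$ is not constant, and $|\delta(v)|\le6$. Either it is already non-calm, or it has a single minority variable and we add a second variable with that value.

*Step 2: the non-constant calm witnesses.* The calm configurations of $K$ are the constants $z^\omega$, for $\omega=\pm1$, and the configurations $z^{\omega,k}$ that equal $\omega$ except at $k$. Fix $\omega$ and $k$. Consider the witnesses obtained by restricting $z^{\omega,k}$ to a set of at most $r$ variables containing $k$. We claim that they all have the same probability $p(\omega,k)$.

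Each such witness has at least two entries $\omega$ and one entry $-\omega$. It therefore has exactly one calm extension to any larger set. By Step 1, two such witnesses on nested sets have equal probability.

Choose a pair $Q$ of a left flag and a right flag, with $k\notin Q$. Each of our witnesses contains one on a set $U_0$ that is either $\delta(v)$ or a pair of flags together with $k$. Since $|U_0\cup Q|\le2d+2\le r$, we can pass through nested sets from $U_0$ to $U_0\cup Q$ and then to $Q\cup\{k\}$. This proves the claim.

*Step 3: subtraction.* Define a signed measure $\lambda$ on the calm configurations of $K$ as follows. Put $\lambda(z^{\omega,k})=p(\omega,k)$. Choose $\lambda(z^\omega)$ so that $\lambda$ and $\nu$ give the same mass to the event that all four flags equal $\omega$. Let $\eta_U=\nu_U-\lambda_U$ for $|U|\le r$. This is a consistent family of signed measures, and we claim that it vanishes on every witness.

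For non-calm witnesses this follows from Step 1, and for non-constant calm witnesses from Step 2. Now consider a constant witness. All its extensions are witnesses, and the non-constant extensions have $\eta$-mass zero. So nested constant witnesses have equal $\eta$-mass. A constant witness must be of type 1. We may therefore restrict it to a left and a right flag, then extend it to all four flags, where its $\eta$-mass is zero by the choice of $\lambda$.

*Step 4: the sweep.* Draw $T'_r$ on a circle, with each edge as a forward arc and the subdividing vertex between gates 0 and 1. Each space between consecutive vertices is crossed by exactly $(d-1)+c=s$ edges.

Fix an edge $u$, and let $B_0$ be the set of edges crossing a space that $u$ crosses. List the vertices $v_1,\dots,v_{N+1}$ in cyclic order from that space. Let $B_t$ be the set of edges crossing the space after $v_t$. Then $B_t=B_{t-1}\triangle\delta(v_t)$ and $B_{N+1}=B_0$. Put
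$$Y_t=(B_0\setminus\{u\})\triangle B_t,$$
so that $Y_0=Y_{N+1}=\{u\}$.

Let $\sigma_t=-1$ if $v_t$ is the subdividing vertex and $\sigma_t=1$ otherwise. Let $E_t=(1-\sigma_t\chi_{\delta(v_t)})/2$. Then $\chi_{Y_{t-1}}-\sigma_t\chi_{Y_t}=2\chi_{Y_{t-1}}E_t$. Since $\prod_t\sigma_t=-1$, telescoping gives the pointwise identity
$$x_u=\sum_{t=1}^{N+1}\sigma_1\cdots\sigma_{t-1}\,\chi_{Y_{t-1}}E_t .$$
The $t$-th term depends only on $(B_0\setminus\{u\})\cup B_{t-1}\cup\delta(v_t)$. This set has at most $(s-1)+s+d=r$ elements, and the term is supported on witnesses. Hence $\eta(x_u)=0$.

The function $x_u(1-I)$ involves at most five variables and is also supported on witnesses. It follows that $\eta(x_uI)=0$. Calm configurations have $I=0$, so $\nu(x_uI)=0$. The remaining cases $u=a',b'$ follow from $x_{a'}I=x_aI$ and $x_{b'}I=x_bI$. ∎

### 7.2 Proofs for §5.1: Many levels and combinations of roots

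**Proof of Theorem 7.** Necessity was noted in §3. Let $\gamma$ satisfy (1), and first take $\Gamma=\{\pm1\}$.

*The modules.* For each level $\kappa\le r\le R$, take two *shared* modules of level $r$, and one module of level $r$ *dedicated* to each nonempty $A\subseteq D$. Place them on disjoint subsets of $W\setminus D$. There is room, since
$$|D|+(R-6)(2^{|D|}+1)\cdot3R^2\le6\cdot2^{|D|}R^3.$$
Number the modules $K_1,\dots,K_L$, with levels $r_m$ and activity indicators $I_m$.

Give module $m$ a reward $w_m$ and numbers $w_{m,j}\in[0,w_m]$ for $j\in W$, as follows.

- A shared module has $w_m=\gamma(r_m,\emptyset)$. It has $w_{m,j}=\gamma(r_m,\{j\})$ for $j\notin D$, and $w_{m,j}=0$ for $j\in D$.
- A module dedicated to $A$ has $w_m=\gamma(r_m,A)$. It has $w_{m,j}=w_m$ for $j\in A$, and $w_{m,j}=0$ otherwise.

*The penalty.* List all flags in the order $a_1,a_1',b_1,b_1',a_2,a'_2,\dots$. For $1\le p\le4L-2$, let $\tau_p$ be the majority value of the flags in positions $p,p+1,p+2$. Let $H$ be the sum of the indicators of these events:

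- $x_U$ is a non-calm witness, for each $m$ and each $U\subseteq K_m$ with $|U|\le7$;
- $\tau_p\ne\tau_1$ and $\tau_p\ne\tau_{p+1}$, for each $p<4L-2$.

Every term is invariant and involves at most 7 variables.

*The score.* For $j\notin K_m$, put $\epsilon_{m,j}=1$ if $j\in K_1\cup\dots\cup K_{m-1}$, and $\epsilon_{m,j}=-1$ otherwise. Define
$$J_{m,j}=I_m\,\mathbb 1[x_j\ne\epsilon_{m,j}x_{a_m}],\qquad \Phi_m=w_mI_m-2\sum_{j\notin K_m}(w_m-w_{m,j})J_{m,j}.$$
Let $\Phi=\sum_m\Phi_m$. Its terms are invariant and involve at most 5 variables. We will show that
$$\max\{\mu(\Phi):\mu\in P(r,S),\ \mu(H)=0\}=\gamma(r,S). \tag{2}$$

*Upper bound.* Let $\mu\in P(r,S)$ with $\mu(H)=0$. On the at most 7 variables involved, we have almost surely
$$\mathbb 1[\tau_p\ne\tau_{p+1}]=\mathbb 1[\tau_{p+1}\ne\tau_1]-\mathbb 1[\tau_p\ne\tau_1].$$
Also $I_m\le\mathbb 1[\tau_{4m-3}\ne\tau_{4m-2}]$. Taking expectations and summing over $p$ gives
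$$\sum_m\mu(I_m)\le1. \tag{3}$$

Suppose that either $r_m=r$ and $i\in S$, or $r_m<r$ and $i\in W$ is arbitrary. Then $U\cup\{i\}$ is a cluster for every $U\subseteq K_m$ with $|U|\le r_m$. By invariance, the laws of $(x_ix_u)_{u\in U}$ satisfy the hypotheses of Lemma 6. Hence $\mu(x_ix_uI_m)=0$ for all $u\in K_m$. Taking $u=i$ or $u=a_m$, we obtain
$$\mu(I_m)=0\ \text{ if }i\in K_m,\qquad \mu(J_{m,i})=\tfrac12\mu(I_m)\ \text{ if }i\notin K_m. \tag{4}$$

We claim that $\mu(\Phi_m)\le\gamma(r,S)\,\mu(I_m)$ for every $m$. Note that $\mu(\Phi_m)\le w_m\mu(I_m)$ always holds.

- If $r_m>r$, or if $r_m=r$ and $S=\emptyset$, then $w_m\le\gamma(r,S)$ by (1).
- If $r_m<r$, then $\mu(I_m)=0$ by (4) with any $i\in K_m$.
- If $r_m=r$ and $S\ne\emptyset$, then (4) gives $\mu(\Phi_m)\le\mu(I_m)\min_{i\in S}w_{m,i}$. For a shared module this minimum is $\gamma(r,S)$ or 0, since $S$ is a singleton outside $D$ or a subset of $D$. For a module dedicated to $A$, it is $\gamma(r,A)\le\gamma(r,S)$ if $S\subseteq A$, and 0 otherwise.

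This proves the claim. With (3), it gives $\mu(\Phi)\le\gamma(r,S)$.

*Lower bound.* Choose a module $m$ of level $r$ as follows. If $\emptyset\ne S\subseteq D$, take the one dedicated to $S$. Otherwise $|S|\le1$, and we take a shared module disjoint from $S$. In both cases $S\cap K_m=\emptyset$, and at most one element of $S$ lies in the union of the modules.

Let $y$ denote the edge variables of $T_r$, with the local distributions of Lemma 4. Let $\xi$ be an independent uniform sign. Set

- $x_{a_m}=x_{a'_m}=y_{u_0}$ and $x_{b_m}=x_{b'_m}=-y_{u_0}$;
- $x_u=y_u$ for the other variables $u$ of $K_m$;
- $x_j=\xi$ for $j\in S$;
- $x_j=\epsilon_{m,j}y_{u_0}$ for every remaining $j$.

Each variable outside $S$ depends on one edge, and those in $S$ depend on none. So every $(r,S)$-cluster depends on at most $r$ edges, and we obtain a point $\mu\in P(r,S)$.

We check that $\mu(H)=0$. No witness occurs in $K_m$, because the sign change at $b_m$ makes the product at gate 1 equal to $+1$. Every other module is constant apart from at most one variable, so it is calm and inactive.

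The list of flags changes sign once, in the middle of module $m$, apart from at most one altered flag outside that module. Any window of three flags containing the altered flag lies on one side of the sign change, so its majority is unaffected. Thus $(\tau_p)$ changes sign only once, and $\mu(H)=0$.

Finally, $\mu(I_m)=1$, and $\mu(J_{m,j})$ equals $\frac12$ for $j\in S$ and 0 otherwise. Therefore
$$\mu(\Phi)=w_m-\sum_{j\in S}(w_m-w_{m,j})=\gamma(r,S),$$
which proves (2).

*The true optimum.* A constant configuration has $H=0$. If $x$ is any configuration with $H(x)=0$, Lemma 6 applied to the point mass at $x$ gives $I_m(x)=0$ for all $m$. Hence $\Phi(x)=0$. By Lemma 3, for one sufficiently large $C$ the score $f^+=\Phi-CH$ has maximum 0 and has all the required gaps.

*General $\Gamma$.* An invariant binary potential depends only on which of its arguments are equal. Extend each potential of $f^+$ to $\Gamma$ by using the same value on assignments with at most two distinct labels, and 0 elsewhere. Let $H_0$ count the triples of variables with three distinct labels.

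If $\mu(H_0)=0$, each cluster almost surely splits into at most two classes of equal labels. Give one class a uniform sign and the other class, if present, the opposite sign. This produces a consistent binary family with the same score. Conversely, any injection $\{\pm1\}\to\Gamma$ turns a binary family into one with $\mu(H_0)=0$ and the same score. Scores of configurations correspond in the same way. Subtracting a large multiple of $H_0$ and applying Lemma 3 completes the proof. ∎

### 7.3 Proofs for §5.2: Universal rootedness requires two labels

When considering the root $i$, we may assume by §3 that $x_i=e$ almost surely.

**Proof of Theorem 9 for $r=2$.** We first mark some pairs in $W$ so that each $W\setminus\{j\}$ has a Hamiltonian cycle $C_j$ using exactly one marked pair.

- If $n\ne4$, mark $\{0,1\}$ and $\{2,3\}$. For $j\le3$, take any Hamiltonian cycle through the surviving marked pair. For $j>3$, take one that begins $0,1,2,v,3$ with $v\notin\{0,1,2,3,j\}$.
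- If $n=4$, mark $\{1,2\},\{2,3\},\{3,4\}$. For $j=0,\dots,4$, take the cycles $2314$, $2304$, $3401$, $1204$, $2310$.

Choose $g\ne e$, of order $p$. For each marked pair $k<l$, put $\sigma_{kl}=g$ and $\sigma_{lk}=g^{-1}$. For other pairs put $\sigma_{kl}=e$. Orient $C_j$ so that its marked edge has $\sigma=g$. Let $\rho(g^z)=z/(p-1)$ for $0\le z<p$, and let $\rho=1$ outside $\langle g\rangle$. Define
$$F_j(x)=\sum_{(k,l)\in C_j}\rho\big(x_k^{-1}x_l\sigma_{kl}^{-1}\big)-1.$$

If all the arguments of $\rho$ lie in $\langle g\rangle$, their product is $g^{-1}$, so their exponents sum to at least $p-1$. Otherwise some term equals 1. Hence $F_j\ge0$, with equality at constant configurations.

Let $\mu\in P(2,\{i\})$. For $j\ne i$, clamping $x_i$ turns $C_j$ into a path. Consistent pair marginals on a path extend to a joint distribution, so $\mu(F_j)\ge0$. Also $\mu(F_i)\ge-1$.

These bounds are attained together. Give each pair $k,l\ne i$ the law of $(\xi,\xi\sigma_{kl})$, with $\xi$ uniform on $\langle g\rangle$. Then edges at $i$ have expected cost $\frac12$, and all other edges have cost 0. Thus $f^+=-\sum_j\gamma_jF_j$ has the required gaps. ∎

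**Proof of Theorem 9 for $r\ge3$.** We build a face that behaves like the Sherali-Adams relaxation of the stable set problem on a clique (see [6]). Its coordinates are the edge lengths of a tree metric, recovered as in [2].

*The penalty.* Split $W$ into sides $A,B$ whose sizes differ by at most 1. Both have size at least $n/2\ge2$. Choose distinct $g,h\ne e$. Choose $t\ne e$, with $t\notin\{g,h\}$ if $|\Gamma|\ge4$. Put $g_k=g$ for $k\in A$ and $g_k=h$ for $k\in B$. Let $Z$ consist of:

- the constant configuration $y\equiv e$;
- for each $k\in W$, the configuration $y^k$, equal to $g_k$ at $k$ and $e$ elsewhere;
- the configuration $y^*$, equal to $t$ on $A$ and $e$ on $B$.

Let $H$ count the triples on which $x$ is not a left translate of a member of $Z$. An assignment to any set of variables with no such triple has two properties:

(a) It takes at most two values.

(b) There are no distinct $a\in A$, $b\in B$, $k$, $l$ with $x_a=x_b\ne x_k=x_l$.

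Property (a) is immediate. Suppose (b) fails, and translate so that $x_a=x_b=e$. The triples $\{a,b,k\}$ and $\{a,b,l\}$ force $x_k=g_k$ and $x_l=g_l$. So $k,l$ are on the same side.

If both are in $A$, the triple $\{a,k,l\}$ forces $g^2=e$, and so $|\Gamma|\ge4$. The triple $\{b,k,l\}$ then forces $g^{-1}\in\{h,t^{-1}\}$, contrary to our choices. If both are in $B$, we likewise obtain $h^2=e$ and $h\in\{g,t\}$, again a contradiction.

*Coordinates.* Let $\mu\in P(r,\{i\})$ with $\mu(H)=0$. We use only (a) and (b), so we may assume $i\in A$. Write $\Delta_{kl}=\mathbb 1[x_k\ne x_l]$. For $k,l\ne i$, put $X_k=\Delta_{ik}$ and $\pi_{kl}=\mu(X_kX_l)$.

Take distinct $k,l,j\ne i$. If $X_k=X_l=1$ and $X_j=0$, then $x_i=x_j\ne x_k=x_l$ by (a). By (b), $j\in A$ and $k,l$ are on the same side. Hence
$$\pi_{kl}\le\pi_{kj}\quad\text{whenever } j\in B \text{ or } k,l \text{ are on opposite sides.}$$
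It follows that $\pi$ has a common value $m_i\ge0$ on all pairs not contained in $B$. It also has a common value $m_i+m_*$, with $m_*\ge0$, on the pairs contained in $B$.

For $k\ne i$, put $m_k=\mu(X_k)-m_i-m_*\mathbb 1[k\in B]$. By (a), $\Delta_{kl}=X_k+X_l-2X_kX_l$. Therefore, for all distinct $k,l\in W$,
$$\mu(\Delta_{kl})=m_k+m_l+m_*\mathbb 1[k,l\text{ on opposite sides}]. \tag{5}$$

Now make the following choices once, independently of the root. Fix distinct $a,a'\in A$ and distinct $b,b'\in B$. For each $k$, fix $k'\ne k$ on its own side and $\bar k$ on the other side. Define
$$\phi_*=\tfrac12(\Delta_{ab}+\Delta_{a'b'}-\Delta_{aa'}-\Delta_{bb'}),\qquad \phi_k=\tfrac12(\Delta_{kk'}+\Delta_{k\bar k}-\Delta_{k'\bar k}).$$
By (5), $\mu(\phi_*)=m_*$ and $\mu(\phi_k)=m_k$. On $Z$, these functions are the indicators of $y^*$ and $y^k$.

*Cluster inequalities.* Let $T\subseteq W\setminus\{i\}$ have size $r$ and contain some $j\in B$. If $X_j=0$, then at most one $X_k$ with $k\in T$ equals 1. So almost surely
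$$\sum_{k\in T}X_k-\sum_{k\in T\setminus\{j\}}X_jX_k\le1.$$
Taking expectations gives
$$m_i+m_*+\sum_{k\in T}m_k\le1. \tag{6}$$

*Weights.* For small $\varepsilon>0$, put
$$w_k=1-r\varepsilon\gamma_k,\qquad w_*=\frac nr-\varepsilon\sum_{k\in W}\gamma_k,\qquad \Phi=w_*\phi_*+\sum_{k\in W}w_k\phi_k.$$
Then
$$\Lambda_i:=\frac1r\sum_{k\ne i}w_k=w_*+\varepsilon\gamma_i,\qquad 0<w_k\le1<w_*\le\Lambda_i.$$

The numbers $u_k=w_k/\Lambda_i$, for $k\ne i$, lie in $(0,1)$ and sum to $r$. Their sum over $B$ tends to $r|B|/n\ge3/2$ as $\varepsilon\to0$, so we may assume that it exceeds 1.

We use systematic sampling [7]. Partition $[0,r)$ into half-open intervals of lengths $u_k$, placing those of $B$ first. Let $T$ index the intervals that meet $\theta+\mathbb Z$, where $\theta$ is uniform in $[0,1)$. Then $|T|=r$, the set $T$ meets $B$, and $\Pr(k\in T)=u_k$. Averaging (6) and using $m_i,m_*\ge0$ gives $\mu(\Phi)\le\Lambda_i$.

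For equality, take the signed measure with mass $1/r$ at each $y^k$, $k\ne i$, and mass $1-n/r$ at $y$. For every $r$-set $T\subseteq W\setminus\{i\}$, its marginal on $T\cup\{i\}$ is uniform on the restrictions of the $y^k$ with $k\in T$. It therefore defines a point of $P(r,\{i\})$ at which $H=0$ and $\Phi=\Lambda_i$.

*The true optimum.* By (a) and (b), a configuration with $H=0$ either has at most one variable differing from the rest, or is constant on each side. So it has the equality pattern of a member of $Z$, and the maximum of $\Phi$ over these configurations is $w_*$.

By Lemma 3, for large $C$ the score $f^+=(\Phi-CH)/\varepsilon$ has order at most 3 and satisfies
$$\operatorname{gap}(r,\{i\})=\frac{\Lambda_i-w_*}{\varepsilon}=\gamma_i\qquad\text{for every } i\in W.\qquad∎$$
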